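\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{Optimal parallel projection methods for variational inequalities
and common fixed points of asymptotic pseudocontractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We propose a parallel projection method for finding a common solution of monotone variational
inequalities and fixed point problems for asymptotically pseudocontractive mappings with constants
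$k_n\to1$. The method converges strongly to the nearest solution whenever a solution exists, and
the only a priori information it uses is an eventual upper estimate of $k_n$. Up to a constant
rescaling of $\varepsilon$, it reaches residual $\varepsilon$ with
$O(\varepsilon^{-2}m(\varepsilon^2))$ evaluations of each mapping, where $m(s)$ is the first index
with $k_n\le 1+s$. We prove that this cost is optimal for every nonincreasing sequence $\{k_n\}$,
even among randomized methods. We also prove that the estimate of $k_n$ is necessary: without it, no
method is guaranteed to converge, even weakly. For commuting asymptotically nonexpansive mappings
alone, a second parallel method converges strongly with no information on $k_n$.
\end{abstract}

\section{Introduction}\label{intro}
Many models in optimization and equilibrium theory ask for a point that solves several variational
inequality problems (VIPs) and is fixed by several mappings at once. Convex feasibility and common
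minimization are special cases \cite{CGRS}. In an infinite dimensional Hilbert space, a standard way
to obtain norm convergence is the hybrid method of Haugazeau \cite{Hau,BC,SS}, which projects the
starting point onto the intersection of two half-spaces containing the solution set $F$.

Kim and Xu \cite{KX} applied the hybrid method to asymptotically $\kappa$-strict pseudocontractions,
whose $n$th iterates are controlled by constants $k_n\to1$. In 2015, Hieu \cite[Theorem 1]{Hieu}
treated finitely many such mappings $S_j$ together with finitely many monotone $L$-Lipschitz VIPs.
His parallel method converges strongly to $P_Fx_0$ if $F$ is nonempty and bounded. It needs $L$,
$\kappa$, the sequence $\{k_n\}$ and a bound $\omega$ on the norms of all points of $F$, and no
estimate of its cost is given.

Several of these requirements have been relaxed in related settings. Variable coefficients were used
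to weaken boundedness assumptions in \cite{GLX}, asymptotically pseudocontractive mappings were
treated in \cite{Zhou,YPK}, and line searches or adaptive steps replace $L$ in \cite{TH,UAM}. On the
quantitative side, rates of metastability are known for Mann iterations of an asymptotically
nonexpansive mapping with $\sum(k_n-1)<\infty$ \cite{KL}. For one nonexpansive mapping, the optimal
number of evaluations needed for residual $\varepsilon$ has order $\varepsilon^{-1}$
\cite{Lieder,PR}, and Diakonikolas \cite{Dia} obtained complexity bounds for one mildly or gradually
expansive mapping. As far as we know, two questions about the problem in \cite{Hieu} have not been
answered. How does the cost of solving it depend on $\{k_n\}$? How much must a convergent method
know about $\{k_n\}$?

We answer both. Theorem \ref{thm1} gives strong convergence to $P_Fx_0$ for asymptotically
pseudocontractive mappings, with $F$ possibly unbounded and without knowledge of $L$, $\kappa$ or
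$\omega$, and it bounds the number of evaluations. Theorem \ref{thm2} shows that the bound is optimal
for each nonincreasing sequence $\{k_n\}$. For instance, if $k_n=1+n^{-\alpha}$, the exact order is
$\varepsilon^{-2-2/\alpha}$. Theorem \ref{thm3} characterizes the families of nonincreasing sequences
$\{k_n\}$ that one method can handle. Whenever some randomized method converges weakly on such a
family, our method converges strongly on it. Finally, Theorem \ref{thm4} removes all information on
$\{k_n\}$ for the common fixed point problem of commuting asymptotically nonexpansive mappings.

Section \ref{pre} contains definitions and auxiliary facts. The two algorithms and the four theorems
are in Section \ref{main}. Section \ref{ex} evaluates the bounds in concrete cases and compares them
with the method of \cite{Hieu}.

\section{Preliminaries}\label{pre}
Throughout, $H$ is a real Hilbert space, $B[x,r]$ is a closed ball, and $F(S)$ is the fixed point set
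of a mapping $S$. The metric projection $z=P_Cx$ onto a nonempty closed convex set $C$ is
characterized by
\begin{equation}\label{proj}
z\in C,\qquad \ip{x-z}{v-z}\le0\quad\forall v\in C.
\end{equation}
An operator $A:H\to H$ is monotone if $\ip{Ax-Ay}{x-y}\ge0$ for all $x,y$. We write $VI(A,C)$ for
the set of $z\in C$ with $\ip{Az}{v-z}\ge0$ for all $v\in C$. If $A$ is monotone and continuous,
Minty's lemma \cite{Tak} states that
\begin{equation}\label{minty}
VI(A,C)=\{z\in C:\ip{Av}{v-z}\ge0\ \ \forall v\in C\}.
\end{equation}

\begin{definition}\cite{GK,KX,Schu}
Let $\{k_n\}\subset[1,\infty)$ and $k_n\to1$. A mapping $S:H\to H$ is called
\begin{itemize}
\item[(i)] uniformly $L$-Lipschitz if $\|S^nx-S^ny\|\le L\|x-y\|$;
\item[(ii)] asymptotically $\kappa$-strict pseudocontractive, where $0\le\kappa<1$, if
$$\|S^nx-S^ny\|^2\le k_n\|x-y\|^2+\kappa\|(I-S^n)x-(I-S^n)y\|^2;$$
\item[(iii)] asymptotically nonexpansive if (ii) holds with $\kappa=0$;
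\item[(iv)] asymptotically pseudocontractive if $\ip{S^nx-S^ny}{x-y}\le k_n\|x-y\|^2$.
\end{itemize}
Each inequality is required for all $x,y\in H$ and $n\ge1$.
\end{definition}

Property (ii) implies (iv) with the same sequence: replacing $\kappa$ by $1$ and expanding gives
$2\ip{S^nx-S^ny}{x-y}\le(k_n+1)\|x-y\|^2$. Taking square roots in (ii) and using the triangle
inequality gives (i) with $L=\sup_n(\sqrt{k_n}+\sqrt\kappa)/(1-\sqrt\kappa)$. Hence the following
assumptions, with some $L\ge1$, hold for every problem covered by \cite[Theorem 1]{Hieu}.
\begin{itemize}
\item[(A1)] $K_1,\dots,K_N\subset H$ are closed and convex, and $A_1,\dots,A_N:H\to H$ are monotone
and $L$-Lipschitz.
\item[(A2)] $S_1,\dots,S_M:H\to H$ are uniformly $L$-Lipschitz and asymptotically pseudocontractive
with the sequence $\{k_n\}$.
\item[(A3)] $F=\bigcap_{i=1}^NVI(A_i,K_i)\cap\bigcap_{j=1}^MF(S_j)$ is nonempty.
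\end{itemize}
We measure accuracy by the residual
$$\Res(x)=\max_{i,j}\big\{\|x-P_{K_i}(x-A_ix)\|,\ \|x-S_jx\|\big\},$$
which vanishes exactly on $F$.

\begin{definition}
A \emph{gauge} is a nonincreasing sequence $\eta=\{\eta_n\}_{n\ge1}\subset[0,\infty)$ with
$\eta_n\to0$. It is \emph{positive} if all its terms are positive. For $s>0$ we put
$m_\eta(s)=\min\{n\ge1:\eta_n\le s\}$.
\end{definition}

The next three lemmas are essentially known, and we include their short proofs. The fixed point part
of the first one is Zhou's demiclosedness principle \cite{Zhou}.

\begin{lemma}\label{demi}
Under (A1)--(A3), $F$ is closed and convex. If $x_n\rightharpoonup z$ and $\Res(x_n)\to0$, then
$z\in F$.
\end{lemma}
\begin{proof}
Fix $S=S_j$ and put $B_m=I-S^m$. This operator is $(L+1)$-Lipschitz and
\begin{equation}\label{hypo}
\ip{B_mv-B_mu}{v-u}\ge-(k_m-1)\|v-u\|^2 .
\end{equation}
Suppose that $z\in H$ and $r\ge0$ satisfy
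\begin{equation}\label{crit}
\ip{B_mv}{v-z}\ge-(k_m-1)(\|v-z\|+r)^2\qquad\forall v\in H,\ m\ge1.
\end{equation}
Take $v=z-\mu B_mz$ with $\mu=1/(2L+2)$. Then $\|B_mv-B_mz\|\le\frac12\|B_mz\|$, so \eqref{crit}
yields $\frac\mu2\|B_mz\|^2\le(k_m-1)(\mu\|B_mz\|+r)^2$. The sequence $\{B_mz\}$ is bounded because
$S$ has a fixed point. Thus $S^mz\to z$, and $Sz=z$ by continuity.

If $z$ is a convex combination of $p,q\in F(S)$, the same combination of \eqref{hypo} for $u=p$ and
$u=q$ gives \eqref{crit} with $r=\|p-q\|$. So the closed set $F(S)$ is convex, and by \eqref{minty}
$F$ is closed and convex.

Now let $x_n\rightharpoonup z$ and $\Res(x_n)\to0$. For fixed $m$ we have
$\|B_mx_n\|\le mL\|x_n-Sx_n\|\to0$. Passing to the limit in \eqref{hypo} with $u=x_n$ gives
\eqref{crit} with $r=\sup_n\|x_n-z\|$, so $Sz=z$. Next, put $y_n=P_{K_i}(x_n-A_ix_n)$. Then
$x_n-y_n\to0$, so $y_n\rightharpoonup z$ and $z\in K_i$. For $v\in K_i$, monotonicity and
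\eqref{proj} give
$$\ip{A_iv}{v-y_n}\ge\ip{A_iy_n}{v-y_n}\ge\ip{A_iy_n-A_ix_n+x_n-y_n}{v-y_n}\to0 .$$
By \eqref{minty}, $z\in VI(A_i,K_i)$.
\end{proof}

From now on $x_0$ is the starting point, $x^\dagger=P_Fx_0$ and $D=\|x^\dagger-x_0\|$.

\begin{lemma}\label{strong}
If $\limsup_n\|x_n-x_0\|\le D$ and all weak cluster points of $\{x_n\}$ lie in $F$, then
$x_n\to x^\dagger$.
\end{lemma}
\begin{proof}
We have $\|x_n-x^\dagger\|^2=\|x_n-x_0\|^2-D^2+2\ip{x_0-x^\dagger}{x_n-x^\dagger}$. By \eqref{proj},
the upper limit of the last term is at most $0$.
\end{proof}

\begin{lemma}\label{step}
If $x,a\in H$ and $0<\lambda\le1$, then $\lambda\|x-P_C(x-a)\|\le\|x-P_C(x-\lambda a)\|$.
\end{lemma}
\begin{proof}
Put $p=x-P_C(x-\lambda a)$ and $q=x-P_C(x-a)$. By \eqref{proj}, $\ip{p-\lambda a}{p-q}\le0$ and
$\ip{q-a}{q-p}\le0$. Hence $\ip{p-\lambda q}{p-q}\le0$, and the Cauchy--Schwarz inequality gives
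$(\|p\|-\lambda\|q\|)(\|p\|-\|q\|)\le0$. So $\|p\|$ lies between $\lambda\|q\|$ and $\|q\|$.
\end{proof}

\section{Main results}\label{main}
Our first algorithm works in stages. Stage $n$ has a tolerance $\tau_n$ and a guess $R_n$ for the
unknown distance $D$. It uses only two consecutive powers of each $S_j$, chosen according to the
ratio $R_n/\tau_n$. Within a stage we use Haugazeau's projection \cite{Hau}, the choice of the
furthest element as in \cite{Hieu}, a step test of Khobotov's type \cite{Kho}, and the direction of
the projection and contraction methods \cite{He,ST}.

\begin{algorithm}\label{alg1}
\textbf{Initialization:} Choose $x_0\in H$, any $R_0>0$ and a gauge $\eta$. Set $\tau_0=R_0$,
$\lambda=1$ and $n=0$.

\noindent\textbf{Step 1.} Put $m_n=m_\eta(4^{-n-2})$. Let $(B_l,E_l)$, $l=1,\dots,N+2M$, be the pairs
$$(A_i,K_i),\qquad(I-S_j^{m_n},H),\qquad(I-S_j^{m_n+1},H).$$
Set $u_0=x_0$ and $t=0$.

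\noindent\textbf{Step 2.} Compute in parallel $y_t^l=P_{E_l}(u_t-\lambda B_lu_t)$. Let $l$ be the
first index maximizing $\|u_t-y_t^l\|$, and put $y_t=y_t^l$, $B=B_l$ and $\Delta_t=\|u_t-y_t\|$.

\noindent\textbf{Step 3.} If $\Delta_t\le\tau_n$, the stage \emph{succeeds}. In that case set
$x_{n+1}=u_t$, $\tau_{n+1}=\tau_n/2$, $R_{n+1}=R_n$, increase $n$ by one and return to Step 1.

\noindent\textbf{Step 4.} If $\lambda\|Bu_t-By_t\|>\Delta_t/2$, halve $\lambda$ and return to Step 2.

\noindent\textbf{Step 5.} Put $d_t=u_t-y_t-\lambda(Bu_t-By_t)$ and
$$C_t=\{v:\ip{d_t}{u_t-v}\ge\Delta_t^2/4\},\qquad Q_t=\{v:\ip{v-u_t}{u_t-x_0}\ge0\}.$$
If $C_t\cap Q_t$ meets $B[x_0,R_n]$, set $u_{t+1}=P_{C_t\cap Q_t}x_0$, increase $t$ by one and return
to Step 2.

\noindent\textbf{Step 6.} Otherwise the stage \emph{fails}. Set $x_{n+1}=x_n$, $\tau_{n+1}=\tau_n$,
$R_{n+1}=2R_n$, increase $n$ by one and return to Step 1.
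\end{algorithm}

Step 5 involves only two half-spaces, so both its test and its projection are explicit \cite{BC,SS}.
Each stage doubles $R_n/\tau_n$, hence $R_n=2^n\tau_n$. The gauge is tied to the problem by the
following condition.
\begin{itemize}
\item[(G)] There is $n_0\ge0$ such that $k_m\le1+\eta_m$ for all $m\ge m_{n_0}$.
\end{itemize}
The algorithm does not use $n_0$. If $\{k_n\}$ is known, (G) holds with $n_0=0$ for
$\eta_n=\sup_{l\ge n}(k_l-1)$. If $\eta$ is positive, then $m_n\to\infty$, and (G) says only that
$k_m\le1+\eta_m$ for all large $m$.

By a \emph{pass} we mean an execution of Step 2 together with the steps that follow it, up to the
next execution of Step 2. Three lemmas prepare the convergence theorem. In all of them we assume
(A1)--(A3).

\begin{lemma}\label{finite}
At all times $1/(4L+4)<\lambda\le1$, so $\lambda$ is halved fewer than $\log_2(4L+4)$ times in total.
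Apart from the passes that halve $\lambda$, stage $n$ has at most $37\cdot4^n$ passes.
\end{lemma}
\begin{proof}
Every $B_l$ is $(L+1)$-Lipschitz. Thus $\lambda$ is halved only if $\lambda(L+1)>1/2$, which proves
the first claim. In Step 5 we have $\Delta_t>\tau_n$ and $\lambda\|Bu_t-By_t\|\le\Delta_t/2$, so
\begin{equation}\label{dt}
\|d_t\|\le\tfrac32\Delta_t,\qquad\ip{d_t}{u_t-y_t}\ge\tfrac12\Delta_t^2 .
\end{equation}
From $u_{t+1}\in C_t$ we get $\|u_{t+1}-u_t\|\ge\Delta_t/6>\tau_n/6$. From $u_{t+1}\in Q_t$ we get
$$\|u_{t+1}-x_0\|^2\ge\|u_t-x_0\|^2+\|u_{t+1}-u_t\|^2 .$$
Therefore $t\tau_n^2/36\le\|u_t-x_0\|^2\le R_n^2=4^n\tau_n^2$ whenever $u_t$ is defined. So $t$ takes
at most $36\cdot4^n+1$ values.
\end{proof}

\begin{lemma}\label{valid}
Assume (G) and let $n\ge n_0$. Every point $u_t$ of stage $n$ satisfies $\|u_t-x_0\|\le D$. If
$R_n\ge D$, the stage succeeds.
\end{lemma}
\begin{proof}
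If $R_n<D$, the claim follows from $\|u_t-x_0\|\le R_n$. Let $R_n\ge D$, and define $Q_t$ for every
$u_t$ by the formula in Step 5. We show by induction that $x^\dagger\in Q_t$. This holds for $Q_0=H$.
If $x^\dagger\in Q_t$, then
\begin{equation}\label{pyth}
\|x^\dagger-u_t\|^2+\|u_t-x_0\|^2\le D^2 .
\end{equation}
Suppose that Step 5 is reached. Then $R_n=2^n\tau_n<2^n\Delta_t$, so
$\|x^\dagger-y_t\|\le R_n+\Delta_t\le2^{n+1}\Delta_t$. We claim that
\begin{equation}\label{err}
\ip{By_t}{x^\dagger-y_t}\le\Delta_t^2/4 .
\end{equation}
If $B=A_i$, the left side is nonpositive by \eqref{minty}, since $y_t\in K_i$. If $B=I-S_j^m$ with
$m\in\{m_n,m_n+1\}$, then $Bx^\dagger=0$ and $k_m-1\le\eta_{m_n}\le4^{-n-2}$. By \eqref{hypo} the
left side is at most $4^{-n-2}4^{n+1}\Delta_t^2$. This proves \eqref{err}.

Since $x^\dagger\in E_l$, \eqref{proj} gives $\ip{d_t-\lambda By_t}{x^\dagger-y_t}\le0$. With
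\eqref{err} and $\lambda\le1$ we obtain $\ip{d_t}{x^\dagger-y_t}\le\Delta_t^2/4$. Subtracting this
from the second inequality of \eqref{dt} shows that $x^\dagger\in C_t$. Thus
$x^\dagger\in C_t\cap Q_t\cap B[x_0,R_n]$, the point $u_{t+1}$ is defined, and $x^\dagger\in Q_{t+1}$
by \eqref{proj}. This completes the induction. The stage never fails, so it succeeds by Lemma
\ref{finite}. The bound on $\|u_t-x_0\|$ follows from \eqref{pyth}.
\end{proof}

\begin{lemma}\label{res}
If stage $n$ succeeds, then $\Res(x_{n+1})\le c\tau_n$, where $c=4(L+1)^2$.
\end{lemma}
\begin{proof}
Write $x=x_{n+1}$ and $m=m_n$. By Step 3 and Lemma \ref{step}, the numbers
$\|x-P_{K_i}(x-A_ix)\|$, $\|x-S_j^mx\|$ and $\|x-S_j^{m+1}x\|$ are at most
$\tau_n/\lambda\le4(L+1)\tau_n$. It remains to note that
$\|x-S_jx\|\le\|x-S_j^{m+1}x\|+L\|S_j^mx-x\|$.
\end{proof}

\begin{theorem}\label{thm1}
Assume (A1)--(A3) and (G). Then the sequence $\{x_n\}$ generated by Algorithm \ref{alg1} converges
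strongly to $P_Fx_0$. Moreover, let $0<\varepsilon\le R_0$ and put
$$R=\max\{2^{n_0}R_0,\,2D\},\qquad\delta=\frac{\varepsilon}{32(L+1)^2R}.$$
There is an index $\nu$ such that $\Res(x_n)\le\varepsilon$ for all $n>\nu$, and $x_{\nu+1}$ is
computed with at most
$$16\,\delta^{-2}m_\eta(\delta^2)$$
evaluations of each $S_j$, at most $8\delta^{-2}$ evaluations of each $A_i$, and at most
$4\delta^{-2}$ projections onto each $K_i$. Here a value of $S_j^m$ counts as $m$ evaluations.
\end{theorem}
\begin{proof}
Every stage ends by Lemma \ref{finite}. We have $R_{n_0}\le2^{n_0}R_0$, and by Lemma \ref{valid} a
stage $n\ge n_0$ doubles the radius only if $R_n<D$. Hence $R_n\le R$ for all $n$. So only finitely
many stages fail, and $\tau_n\le2^{-n}R\to0$. Lemmas \ref{valid} and \ref{res} now give
$\|x_n-x_0\|\le D$ for large $n$ and $\Res(x_n)\to0$. By Lemmas \ref{demi} and \ref{strong},
$x_n\to x^\dagger$.

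Let $\nu$ be the first successful stage with $c\tau_\nu\le\varepsilon$. By Lemma \ref{res},
$\Res(x_n)\le\varepsilon$ for all $n>\nu$. Since $c\tau_0>\varepsilon$, some earlier stage succeeded,
and the last such stage had tolerance $2\tau_\nu>\varepsilon/c$. Therefore
$$2^\nu=R_\nu/\tau_\nu<2cR/\varepsilon=1/(4\delta).$$
In particular $4^{-\nu-2}>\delta^2$, so $m_n\le m_\eta(\delta^2)$ for $n\le\nu$. By Lemma
\ref{finite}, the number of passes in stages $0,\dots,\nu$ is at most
$$\tfrac{148}{3}\,4^\nu+\log_2(4L+4)\le\tfrac{37}{12}\,\delta^{-2}+c\le4\delta^{-2},$$
where we used $\delta^{-1}\ge8c$. A pass in stage $n$ needs one projection onto each $K_i$, at most
two values of each $A_i$, and at most $2(m_n+1)\le4m_n$ values of each $S_j$. The bounds follow.
\end{proof}

\begin{corollary}\label{cor1}
Assume (A1), let the mappings $S_j$ be asymptotically $\kappa$-strict pseudocontractive with the
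sequence $\{k_n\}$, and let $F$ be nonempty, bounded or not. Then the conclusions of Theorem
\ref{thm1} hold for $\eta_n=\sup_{l\ge n}(k_l-1)$, with $n_0=0$ and with $L\ge1$ any common Lipschitz
constant of the $A_i$ and all the $S_j^n$.
\end{corollary}

We next show that neither the count in Theorem \ref{thm1} nor the need for a gauge can be avoided.
Let $H=\R\times\R^2\times\ell_2$, with points $(s,y,w)$, and let $x_0=0$. A \emph{test problem} has
$N=M=1$, $A_1=0$, a closed convex set $K_1=K$ and an asymptotically nonexpansive mapping $S_1=S$.
Thus
$$F=K\cap F(S),\qquad\Res(u)=\max\{\dist(u,K),\|u-Su\|\}.$$

For a given $K$, a \emph{method} produces queries $q_1,q_2,\dots$ and estimates
$\hat x_1,\hat x_2,\dots$ in $H$. The query $q_t$ is a measurable function of a random seed and the
first $t-1$ answers, the $t$th answer is $Sq_t$, and $\hat x_t$ is a measurable function of the seed
and the first $t$ answers. These functions are otherwise arbitrary. In particular, all computations
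involving $K$ are free. An iterative scheme with finitely many evaluations of $S$ per iteration is a
method: add a dummy query to each iteration and let $\hat x_t$ be the last completed iterate.

We use mappings that reveal one coordinate per query, in the tradition of Nemirovsky and Yudin
\cite{NY}. The thresholds that deal with randomization are of the kind used in \cite{WS}. A
\emph{chain} consists of a number $\rho\in(0,1]$, numbers $a_t$ and vectors $g_t\in\R^2$, $t\ge1$,
such that
$$0<a_{t+1}<\rho a_t,\qquad\sum_ta_t^2<\infty,\qquad\sum_t|g_t|^2<\infty .$$
Put $\gamma_t=a_t-a_{t+1}/\rho>0$ and $\varphi_t(r)=\rho\max\{r-\gamma_t,0\}$, so that
$\varphi_t(a_t)=a_{t+1}$. For a subsequence $\{f_t\}$ of the standard basis of $\ell_2$, define
\begin{equation}\label{chain}
\begin{gathered}
Ww=a_1f_1+\sum_{t\ge1}\varphi_t(\ip w{f_t})f_{t+1},\qquad Gw=\sum_{t\ge1}\ip w{f_t}g_t,\\
S(s,y,w)=(s,\,GWw,\,Ww).
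\end{gathered}
\end{equation}

\begin{lemma}\label{chainlem}
The mapping \eqref{chain} has $F(S)=\R\times\{\sum_ta_tg_t\}\times\{\sum_ta_tf_t\}$, and for $n\ge1$
$$\|S^nu-S^nv\|^2\le\max\Big\{1,\ \rho^{2n}\Big(1+\sum_{t>n}|g_t|^2\Big)\Big\}\|u-v\|^2 .$$
\end{lemma}
\begin{proof}
The mapping $W$ is $\rho$-Lipschitz and takes values in the closed span of the $f_t$. By induction
on $n$, $\ip{W^nw}{f_t}=a_t$ for all $w$ and all $t\le n$. So $\sum_ta_tf_t$ is the unique fixed
point of $W$, which gives $F(S)$. It also follows that $W^nw-W^nw'$ lies in the closed span of the
$f_t$ with $t>n$. Hence
$$|G(W^nw-W^nw')|^2\le\Big(\sum_{t>n}|g_t|^2\Big)\|W^nw-W^nw'\|^2 .$$
Since $S^n(s,y,w)=(s,GW^nw,W^nw)$, the estimate follows.
\end{proof}

Let $S_{(t)}$ be defined like $S$, with $Ww$ replaced by
$a_1f_1+\sum_{l<t}\varphi_l(\ip w{f_l})f_{l+1}$. The \emph{truncated run} of a method is the run in
which, for every $t$, the $t$th query is answered by $S_{(t)}$ in place of $S$.

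\begin{lemma}\label{hide}
Fix a method and $\rho$. To every chain one can assign a subsequence $\{f_t\}$ so that
\begin{itemize}
\item[(i)] with probability at least $9/10$, the whole run on $S$ coincides with the truncated run;
\item[(ii)] for every $t$, the truncated run up to and including $\hat x_t$ depends on the chain
only through $a_1,\dots,a_{t+1}$ and $g_1,\dots,g_t$.
\end{itemize}
\end{lemma}
\begin{proof}
The mapping $S_{(t)}$ involves only $a_l,g_l,f_l$ with $l\le t$. Once $f_1,\dots,f_{t-1}$ are chosen,
the first $t$ queries of the truncated run are therefore well-defined random vectors. Let
$w_1,\dots,w_t$ be their $\ell_2$ components. For every seed, the coordinates of these vectors tend
to zero. So we may take for $f_t$ the first basis vector (after $f_{t-1}$, if $t>1$) such that
$$\Pr\Big(\max_{l\le t}\ip{w_l}{f_t}>\gamma_t\Big)\le2^{-t}/10 .$$
This rule satisfies (ii). With probability at least $9/10$ we have $\varphi_t(\ip{w_l}{f_t})=0$ for
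all pairs $l\le t$. On this event, $S$ and $S_{(l)}$ agree at the $l$th query of the truncated run
for every $l$, and (i) follows by induction on $l$.
\end{proof}

\begin{theorem}\label{thm2}
Let $\eta$ be any gauge, $R>0$ and $0<\varepsilon\le R/11$. Put
$$\theta=11\varepsilon/R,\qquad T=\big\lfloor\theta^{-2}m_\eta(\theta^2)\big\rfloor .$$
There is a closed affine subspace $K$ with the following property. For every method there is a
uniformly $\sqrt2$-Lipschitz mapping $S$, asymptotically nonexpansive with $k_n=1+\eta_n$, such that
$F$ is a single point of $B[0,R]$ and
$$\Pr\big(\Res(q_t)>\varepsilon\ \text{ for all }t\le T\big)\ge9/10 .$$
\end{theorem}
\begin{proof}
Note that $\theta\le1$ and $T\ge1$. Let $\rho=e^{-1/(2T)}$, and let $a_t$ be proportional to
$e^{-t/T}$ with $\sum_ta_t^2=R^2/4$. Then $\sigma:=(\sum_{t>T}a_t^2)^{1/2}=R/(2e)$. Put $g_t=0$ for
$t\le T$ and $g_t=(\theta a_t/\sigma,0)$ for $t>T$. This is a chain with
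$$\sum_t|g_t|^2=\theta^2,\qquad b:=\sum_ta_tg_t=(\theta\sigma,0),\qquad
|b|=\frac{11\varepsilon}{2e}>2\varepsilon .$$
Let $K=\{0\}\times\{b\}\times\ell_2$, and let $S$ be given by \eqref{chain} and Lemma \ref{hide}. By
Lemma \ref{chainlem}, $F$ is a single point, of squared norm $|b|^2+R^2/4\le R^2$, and $S$ is
uniformly $\sqrt2$-Lipschitz.

If $n<m_\eta(\theta^2)$, then $\rho^{2n}(1+\theta^2)\le1+\eta_n$. If $n\ge m_\eta(\theta^2)$, then
$n/T\ge\theta^2$, and $\rho^{2n}(1+\theta^2)\le e^{-\theta^2}(1+\theta^2)\le1$. By Lemma
\ref{chainlem}, $S$ is asymptotically nonexpansive with $k_n=1+\eta_n$.

For $t\le T$ the middle component of $S_{(t)}$ vanishes identically. On the event of Lemma
\ref{hide}(i), a query $q_t=(s,y,w)$ with $t\le T$ thus satisfies $\|q_t-Sq_t\|\ge|y|$. It also
satisfies $\dist(q_t,K)\ge|b|-|y|$. Hence $\Res(q_t)\ge|b|/2>\varepsilon$.
\end{proof}

A proposed answer can always be submitted as one more query. So, with fewer than $T$ evaluations, no
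method can guarantee residual $\varepsilon$ with probability above $1/10$. The upper bound in Theorem
\ref{thm1} and the lower bound in Theorem \ref{thm2} are given by the same function
$s\mapsto s^{-2}m_\eta(s^2)$, evaluated at multiples of $\varepsilon/R$ that do not depend on $\eta$.

We now determine what a convergent method has to know about $\{k_n\}$. The result resembles
Bakushinskii's theorem \cite{Bak} that an ill-posed linear equation cannot be regularized without
knowledge of the noise level, although here all evaluations are exact.

\begin{theorem}\label{thm3}
For any set $\mathcal G$ of gauges, the following statements are equivalent.
\begin{itemize}
\item[(a)] There is a positive gauge $\eta^*$ such that each $\eta\in\mathcal G$ satisfies
$\eta_n\le\eta_n^*$ for all large $n$.
\item[(b)] Algorithm \ref{alg1}, run with one fixed gauge, converges strongly to $P_Fx_0$ on every
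problem satisfying (A1)--(A3) with $\{k_n-1\}\in\mathcal G$.
\item[(c)] For every closed convex $K\subset\R\times\R^2\times\ell_2$ there is a method whose
estimates almost surely converge weakly to a point of $F$, on every test problem with this $K$ for
which $\{k_n-1\}\in\mathcal G$ and $\emptyset\ne F\subset B[0,2]$.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem \ref{thm1} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. Assume (c).

\emph{The set $K$.} Let $\Lambda=\{\pm4^{-r-1}:r=1,2,\dots\}$ and $b(\beta)=(\beta,\beta^2)$. Let
$K_0\subset\R\times\R^2$ be the closed convex hull of the points $(\sign\beta,b(\beta))$,
$\beta\in\Lambda$, and put $K=K_0\times\ell_2$. For $\beta\in\Lambda$, the inequality
$$|s-\sign\beta|\le2\beta^{-2}(y_2-2\beta y_1+\beta^2)$$
holds at every generating point $(s,y)=(\sign\beta',b(\beta'))$, because the right side equals
$2(\beta'-\beta)^2/\beta^2$ there. It therefore holds on $K_0$, and
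\begin{equation}\label{fibre}
(s,b(\beta))\in K_0\iff s=\sign\beta .
\end{equation}
Also $(1,0)\in K_0$, and $|s|\le1$, $|y|\le1$ on $K_0$. Fix a method given by (c) for this $K$, and
write $\hat s_t$ for the first coordinate of $\hat x_t$. All chains below have $\rho=1$, and their
vectors $f_t$ are those of Lemma \ref{hide}.

\emph{The chains.} Let $1\le r_1<r_2<\cdots$ be any integers and put
$b_i=b((-1)^i4^{-r_i-1})$. Then $b_i\to0$ and $|b_{i+1}-b_i|\le4^{-r_i}$. We build a chain in rounds,
starting from $p_0=1$, $a_1=1/2$ and $g_1=2b_1$. At the start of round $i\ge1$, the terms with
$t\le p_{i-1}$ are defined and $\sum_{t\le p_{i-1}}a_tg_t=b_i$. The round has two parts.

First, form the $i$th \emph{provisional chain} by putting
$$g_t=0,\qquad a_t=2^{-(t-p_{i-1})}\min\{a_{p_{i-1}},2^{-r_i}\}\qquad(t>p_{i-1}).$$
Let $t_i$ be the least $t>p_{i-1}$ such that, in the truncated run for this chain,
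\begin{equation}\label{commit}
\Pr\big((-1)^i\hat s_t>1/2\big)\ge4/5 .
\end{equation}
If there is no such $t$, put $t_i=p_{i-1}+1$. Keep the terms with $t\le t_i+1$ and discard the rest.

Second, append a block of $J$ numbers $a_t$ proportional to $2J-1,2J-2,\dots,J$, scaled so that
their squares sum to $4^{-r_i}$. The first of them tends to $0$ as $J\to\infty$, and we take the
least $J$ for which it is smaller than $a_{t_i+1}$. Put $p_i=t_i+1+J$, and on this block put
$g_t=4^{r_i}a_t(b_{i+1}-b_i)$. Then
\begin{equation}\label{block}
\sum_{t\le p_i}a_tg_t=b_{i+1},\qquad\sum_{p_{i-1}<t\le p_i}|g_t|^2\le4^{-r_i}.
\end{equation}

All the rounds together define the \emph{final chain}, for which $\sum_ta_tg_t=\lim_ib_i=0$. The
final chain and all provisional chains satisfy $\sum_ta_t^2\le\frac14+\frac43\sum_i4^{-r_i}<1$. By
Lemma \ref{chainlem}, the corresponding test problems have $\emptyset\ne F\subset B[0,2]$. By
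\eqref{fibre}, the $i$th provisional problem has a unique solution, with first coordinate $(-1)^i$.

The integer $p_i$ depends only on $r_1,\dots,r_i$, since $r_{i+1}$ enters round $i$ only through the
vectors $g_t$ of the appended block. For each $r$ there are finitely many increasing tuples with
entries at most $r$. Hence
$$\Gamma(r)=r+\max\{p_i(r_1,\dots,r_i):i\ge1,\ 1\le r_1<\dots<r_i\le r\}$$
is finite and strictly increasing in $r$. It depends only on the method.

\emph{The key claim.} Every $\eta\in\mathcal G$ satisfies $\eta_{\Gamma(r)}<2\cdot4^{-r}$ for all
large $r$. Suppose not. Choose $r_1<r_2<\cdots$ with $\eta_{\Gamma(r_i)}\ge2\cdot4^{-r_i}$, and
consider the chains built from this sequence. Given $n\ge1$, choose $i$ with $p_{i-1}\le n<p_i$.
Then $n<\Gamma(r_i)$, and by \eqref{block} the final chain satisfies
$$\sum_{t>n}|g_t|^2\le\sum_{l\ge i}4^{-r_l}\le2\cdot4^{-r_i}\le\eta_{\Gamma(r_i)}\le\eta_n .$$
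The same bound holds for the provisional chains, whose sequences $\{g_t\}$ are truncations of the
final one. By Lemma \ref{chainlem}, all these mappings are asymptotically nonexpansive with
$k_n=1+\eta_n$. So (c) applies to all these problems.

On the $i$th provisional problem, $\hat s_t\to(-1)^i$ almost surely. By Lemma \ref{hide}(i),
\eqref{commit} holds for all large $t$, and therefore it holds for $t=t_i$. The final chain agrees
with the $i$th provisional chain up to index $t_i+1$. By Lemma \ref{hide}(ii), \eqref{commit} with
$t=t_i$ also holds in the truncated run for the final chain. By Lemma \ref{hide}(i), the actual run
on the final problem satisfies $\Pr((-1)^i\hat s_{t_i}>1/2)\ge7/10$ for every $i$. Hence
$$\Pr\big(|\hat s_{t_{i+1}}-\hat s_{t_i}|>1\big)\ge2/5\qquad\text{for every }i .$$
Since $t_i\to\infty$, this contradicts the almost sure convergence of $\hat s_t$ and proves the
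claim.

Finally, put $\eta_n^*=1$ for $n<\Gamma(1)$ and $\eta_n^*=2\cdot4^{-r}$ for
$\Gamma(r)\le n<\Gamma(r+1)$. This is a positive gauge. As every $\eta\in\mathcal G$ is
nonincreasing, the claim gives (a).
\end{proof}

\begin{corollary}\label{cor2}
No method that is independent of $\{k_n\}$ converges weakly, almost surely, to a solution on all
problems covered by \cite[Theorem 1]{Hieu}. This remains true if it is known in advance that
$N=M=1$, $A_1=0$, $\kappa=0$ and $\omega=2$.
\end{corollary}
\begin{proof}
The set of all gauges violates (a), since it contains $2\eta^*$. So it violates (c).
\end{proof}

The counterexamples rely on the interaction of $S$ with the additional constraint $K$. We now drop
the VIPs and assume that $S_1,\dots,S_M$ are asymptotically nonexpansive and commute, which is
automatic if $M=1$. Then no gauge is needed. Put
$$\Pi_n=n^{-M}\sum_{i_1,\dots,i_M=1}^nS_1^{i_1}\cdots S_M^{i_M}.$$
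Anchored iterations of Ces\`aro means were studied in \cite{ShiT,ShoT}, with anchoring weights tied
to $\{k_n\}$. We instead run all the constant weights $1/l$ in parallel and select the iterate that
stays nearest to $x_0$.

\begin{algorithm}\label{alg2}
\textbf{Initialization:} Choose $x_0\in H$ and set $n=1$.

\noindent\textbf{Step 1.} Put $v_{n-1}^n=x_0$. For $l=1,\dots,n$ compute in parallel
$$u_n^l=\tfrac1l\,x_0+\big(1-\tfrac1l\big)v_{n-1}^l,\qquad v_n^l=\Pi_nu_n^l .$$
\textbf{Step 2.} Choose $l_n\le n$ minimizing $\max\{\|u_n^l-x_0\|,\|v_n^l-x_0\|\}$ and put
$x_n=v_n^{l_n}$. Increase $n$ by one and return to Step 1.
\end{algorithm}

\begin{theorem}\label{thm4}
Let $S_1,\dots,S_M$ be commuting asymptotically nonexpansive self-mappings of a real Hilbert space,
with $F=\bigcap_jF(S_j)\ne\emptyset$. Then the sequence $\{x_n\}$ generated by Algorithm \ref{alg2}
converges strongly to $P_Fx_0$.
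\end{theorem}
\begin{proof}
We first show that if $\{u_n\}$ is bounded, then every weak cluster point $z$ of $z_n=\Pi_nu_n$ lies
in $F$. This is the averaging argument of nonlinear ergodic theory \cite{Bai,ShiT}. Write
$w_i=S_1^{i_1}\cdots S_M^{i_M}u_n$, and let $\av$ denote the mean over $i\in\{1,\dots,n\}^M$. Since
$F\ne\emptyset$, there is $C$ with $\|w_i-z\|^2\le C$ for all $n$ and all multi-indices $i$. Fix $j$
and $m$. Replacing $i_j$ by $i_j+m$ changes a fraction at most $m/n$ of the index set, and by
commutativity it turns $w_i$ into $S_j^mw_i$. Thus, as $n\to\infty$,
$$\av\|w_i-S_j^mz\|^2=\av\|S_j^mw_i-S_j^mz\|^2+o(1)\le\av\|w_i-z\|^2+(k_m-1)C+o(1).$$
Expanding the squares gives $\|z-S_j^mz\|^2+2\ip{z_n-z}{z-S_j^mz}\le(k_m-1)C+o(1)$. Along a
subsequence with $z_n\rightharpoonup z$ we obtain $\|z-S_j^mz\|^2\le(k_m-1)C$. So $S_j^mz\to z$ as
$m\to\infty$, and $S_jz=z$.

Next, $\|\Pi_nu-x^\dagger\|\le\mu_n\|u-x^\dagger\|$ with
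$\mu_n=(n^{-1}\sum_{i=1}^n\sqrt{k_i})^M\to1$. Fix $l$, and put $h=1/l$ and
$\xi_n=\|v_n^l-x^\dagger\|$. From $\xi_n\le\mu_n(hD+(1-h)\xi_{n-1})$ we see that $\{v_n^l\}_n$ and
$\{u_n^l\}_n$ are bounded. By the first paragraph and \eqref{proj},
$\limsup_n\ip{x_0-x^\dagger}{v_n^l-x^\dagger}\le0$. Taking upper limits in
$$\xi_n^2\le\mu_n^2\Big(h^2D^2+(1-h)^2\xi_{n-1}^2
+2h(1-h)\ip{x_0-x^\dagger}{v_{n-1}^l-x^\dagger}\Big)$$
gives $\limsup_n\xi_n^2\le hD^2/(2-h)\le D^2/l$. Since $\|u_n^l-x_0\|\le\|v_{n-1}^l-x_0\|$, the
choice of $l_n$ yields
$$\limsup_n\max\{\|u_n^{l_n}-x_0\|,\|x_n-x_0\|\}\le D(1+l^{-1/2}).$$
As $l$ is arbitrary, the left side is at most $D$. In particular $\{u_n^{l_n}\}$ is bounded, so all
weak cluster points of $x_n=\Pi_nu_n^{l_n}$ lie in $F$. Lemma \ref{strong} completes the proof.
\end{proof}

\begin{remark}
Our results compare with \cite[Theorem 1]{Hieu} as follows.
\begin{itemize}
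\item The limit $P_Fx_0$, the parallel evaluations and the explicit projection onto two half-spaces
are retained. The set $F$ may be unbounded, strictness of the pseudocontractions is not required,
and $L$, $\kappa$, $\omega$ are not used.
\item The number of evaluations of the mappings $S_j$ is bounded, and the bound is optimal for each
nonincreasing $\{k_n\}$, up to a constant factor and a rescaling of $\varepsilon$ that depends only
on $L$.
\item Knowledge of $\{k_n\}$ is reduced to an eventual upper estimate, and by Theorem \ref{thm3} it
cannot be reduced further for nonincreasing sequences.
\end{itemize}
The cost bounds concern the residual, not the distance to $P_Fx_0$. The lower bounds use an infinite
dimensional space, and we do not claim that the dependence on $L$, $N$ or $M$ is optimal.
\end{remark}

\section{Examples}\label{ex}
The examples in this section are analytic.

\medskip\noindent\textit{Example 1.} Fix $L\ge\sqrt2$ and consider the problems satisfying (A1)--(A3)
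with $D\le1$ and a given sequence $\{k_n\}$. Theorems \ref{thm1} and \ref{thm2} give the following
optimal worst-case numbers of evaluations of each $S_j$ as $\varepsilon\to0$. Algorithm \ref{alg1}
attains them with $\eta_n=k_n-1$ and $R_0=1$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|}
\hline
$k_n-1$ & evaluations needed for $\Res\le\varepsilon$\\ \hline
$q^n$, $0<q<1$ & $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$\\
$n^{-\alpha}$, $\alpha>0$ & $\Theta(\varepsilon^{-2-2/\alpha})$\\
$1/\log(n+1)$ & $\exp(\Theta(\varepsilon^{-2}))$\\ \hline
\end{tabular}
\end{center}

\medskip\noindent\textit{Example 2.} Let $H=K_1=\R$, $A_1=0$, $S_1=0$ and $x_0=2\varepsilon$, so that
$F=\{0\}$. Run \cite[Algorithm 1]{Hieu} with the admissible data $\omega=1$ and $k_n=1+\eta_n$. That
algorithm cuts with the set
$$\{v:|\bar u_n-v|^2\le|x_n-v|^2+\eta_n(|x_n|+1)^2\},$$
where in this example $\bar u_n$ lies between $0$ and $x_n$. If $x_n=x_0$ and
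$\eta_n\ge4\varepsilon^2$, this set contains $x_0$, and so $x_{n+1}=x_0$. The residual therefore
equals $2\varepsilon$ for all $n\le m_\eta(4\varepsilon^2)$. Iteration $n$ computes $S_1^n$, so the
algorithm as written spends at least of order $m_\eta(4\varepsilon^2)^2$ evaluations. For
$\eta_n=n^{-\alpha}$ with $0<\alpha<1$ this is $\varepsilon^{-4/\alpha}$, which is of larger order
than the worst-case cost $\varepsilon^{-2-2/\alpha}$ of Algorithm \ref{alg1}.

\medskip\noindent\textit{Example 3.} With the single gauge $\eta_n=1/\log(n+1)$, Algorithm \ref{alg1}
converges strongly on every problem with $k_n=1+O(n^{-\alpha})$ for some $\alpha>0$. Neither $\alpha$
nor the implied constant has to be known. By Corollary \ref{cor2}, no gauge and no other method works
for all sequences $k_n\to1$ at once.

\end{document}
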